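# A Short Proof of the Sample Complexity of Distributed Learning and Coordination

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Distributed Learning and Coordination (DLC) algorithm of Verma, Hanawal and Vaze lets $N$ players, who interact only through collisions, settle on a nearly best set of $N$ out of $K$ channels. Its main guarantee was derived from the analysis of KL-LUCB. We give a short direct proof that uses only classical inequalities. We obtain the published sample complexity bound as stated whenever the tolerance $\epsilon$ is at most the gap between the $N$th and $(N+1)$st means. For larger $\epsilon$ the published bound is false in general. We prove it for all $\epsilon$ after two corrections, and we show that neither correction can be omitted. The collision bound is proved for all $\epsilon$ in a stronger form.**

***Index Terms*—Multi-player bandits, Pure exploration, KL-LUCB, Sample complexity**

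## I. Introduction

Suppose that $N$ users share $K$ channels of unknown quality. They have no controller, and they learn of one another only when their transmissions collide. In the DLC algorithm of Verma, Hanawal and Vaze [1], the users move to distinct channels and elect a Leader. The Leader finds $N$ good channels by sampling and announces them through deliberate collisions. The main result, [1, Thm. 1], bounds the rounds and collisions that this takes.

The difficulty lies in the Leader's search, for which [1] invokes the analysis of KL-LUCB [2, Thm. 3]. Two points are lost in that step. First, the Leader works at tolerance $\epsilon/N$, while the bound in [1] contains $\epsilon$. Second, the bound in [2] involves Chernoff information, while that in [1] involves the Kullback–Leibler (KL) divergence, which can be arbitrarily larger. The KL form is therefore a stronger claim.

This paper makes the following contributions.

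- We prove the KL form directly. Each step of the search is charged to an arm whose confidence interval still contains a fixed threshold, and one supermartingale per arm limits the number of charges. No bandit theorem, peeling argument or Chernoff information is needed.
- We recover the published time bound for all tolerances up to the gap. We give a corrected bound for all tolerances, with counterexamples to the uncorrected one.
- We remove the second term of the published collision bound.

### A. Related Work: Analyses of LUCB

Charging steps to arms that are not yet separated from a threshold is due to Kalyanakrishnan et al. [3]. The closest work is that of Kaufmann and Kalyanakrishnan [2], who extend the idea to KL intervals and justify the intervals by a peeling inequality. Our Lemma 4 is essentially their Proposition 1, and we include a brief proof.

Short counting proofs are known for sub-Gaussian intervals [4], [5]. Kaufmann and Koolen [4] restrict their analysis to such intervals because the KL case is more intricate. Summing independent per-arm variables with exponential tails is a device from lil'UCB [6]. Tánczos, Nowak and Mankoff [7] apply it to a variant of KL-LUCB, using a new iterated-logarithm inequality, and again obtain Chernoff information. We know of no earlier proof of the KL form.

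The logarithmic factor in Lemma 5 is familiar from comparisons of KL and Hellinger distances under a bounded likelihood ratio [8]. The arguments for the first two phases of DLC follow those for Musical Chairs [9] and SIC-MMAB [10].

*Organization of the paper:* Section II fixes the model and recalls the published claim. Section III describes DLC and proves the theorem. Section IV gives the counterexamples, and Section V concludes. The signaling protocol is checked in the appendix.

## II. Problem Setup

There are $N$ synchronized players and $K>N$ arms. Arm $a$ gives independent, identically distributed rewards in $[0,1]$ with mean $\mu_a$. In each round a player plays one arm or stays idle. Players who choose the same arm observe a collision and receive nothing. As in [1, Eq. (3)], a collision is counted once for every player involved.

For the analysis of the means, order the arms so that $\mu_1>\dots>\mu_K$, and put
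$$\Delta=\mu_N-\mu_{N+1},\qquad c=\frac{\mu_N+\mu_{N+1}}2,\qquad \bar c=\min\{c,1-c\}.$$
An allocation of distinct arms is *$\epsilon$-optimal* if its total mean is at least $\mu_1+\dots+\mu_N-\epsilon$.

Fix $\epsilon\ge0$, $\delta\in(0,1/2]$, $\alpha>1$ and $k_1>2e+1+\frac e{\alpha-1}+\frac{e+1}{(\alpha-1)^2}$. Let $d(p,q)$ be the Bernoulli KL divergence, and define
$$T_{RP}=\left\lceil\frac{\log(\delta/K)}{\log(1-\frac1{4K})}\right\rceil,\qquad B=\lceil\log_2K\rceil+1,$$
$$H_{\epsilon,c}=\sum_{a=1}^K\frac1{\max\{d(\mu_a,c),\epsilon^2/2\}},\qquad F(h)=h\log\frac{k_1Kh^\alpha}{\delta}.$$

Let $T(DLC)$ be the total length of the four phases of DLC, and let $C(DLC)$ be its number of collisions. Theorem 1 of [1] asserts that, for a problem-independent constant $C_0(\alpha)$ and with probability at least $1-2\delta$,
$$T(DLC)\le T_{RP}+2K-1+C_0(\alpha)F(H_{\epsilon,c})+NB,\tag{1}$$
$$C(DLC)\le NT_{RP}+(N-1)(N/2+B).\tag{2}$$

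We use three classical facts.

- **Pinsker and $\chi^2$ bounds.** For $0<q<1$, we have $2(p-q)^2\le d(p,q)\le\frac{(p-q)^2}{q(1-q)}$.
- **Chernoff–Hoeffding bound** [11, Thm. 1]. If $\hat\mu_n$ is the average of $n$ independent variables in $[0,1]$ with mean $\mu$, then $\Pr\{n\,d(\hat\mu_n,\mu)>x\}\le2e^{-x}$.
- **Ville's inequality** [12]. A nonnegative supermartingale with $M_0=1$ satisfies $\Pr\{\sup_nM_n>e^x\}\le e^{-x}$.

## III. The Algorithm and Its Guarantee

### A. DLC Algorithm

*1) Orthogonalization:* This phase lasts $T_{RP}$ rounds. Each player plays uniformly random arms until her first play without a collision. She then stays on that arm, her *reserved arm*.

*2) Player Indexing:* In rounds $t=1,\dots,2K-1$ of this phase, the player with reserved arm $i$ plays arm $t-i$ if $2i<t\le K+i$, and arm $i$ otherwise. The players are ranked $0,\dots,N-1$ by their reserved arms. Rank $0$ is the Leader, and the others are followers.

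*3) Adaptive Learning:* Number the rounds from the start of this phase. The follower of rank $r$ plays her reserved arm in the rounds of the form $(m(N-1)+r-1)B$ with $m\ge0$, and is otherwise idle. We call these plays *beacons*. If $N\ge2$, there is one beacon in each of the rounds $B,2B,\dots$, and the followers take turns.

Suppose that the Leader has $n_a$ samples of arm $a$, with average $\hat\mu_a$. At level $s$ she uses the intervals
$$I_a=[L_a,U_a]=\{q\in[0,1]:n_a\,d(\hat\mu_a,q)\le\beta_s\},$$
where
$$\beta_s=\log\frac{k_1Ks^\alpha}\delta+\log\log\frac{k_1Ks^\alpha}\delta .$$
Let $J$ consist of $N$ arms with the largest averages. Let $u$ maximize $U_a$ outside $J$, and let $l$ minimize $L_a$ in $J$.

The Leader plays every arm once, and then plays the pair $u,l$ computed at level $1$. Next she performs tests $s=1,2,\dots$. In test $s$ she recomputes $J,u,l$ at level $s$ and stops if
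$$U_u-L_l\le\eta:=\min\{\epsilon/N,1\}.$$
Otherwise the test *fails*, and she plays $u$ and $l$. The cap at $1$ has no effect on the rule, since $U_u-L_l\le1$. She orders her plays to avoid the beacons. The length of this phase is $T_{AE}$.

*4) Communication:* The Leader assigns the arms of $J$ to the players, letting anyone whose reserved arm is in $J$ keep it. She collides with each of the next $N-1$ beacons. The follower so addressed stays for $B-1$ more rounds, reads her arm in binary from the collisions, and moves to it. The Leader is idle except for these signals, and takes her own arm at the end.

*Conventions.* We take $L_a$ to be the lower endpoint, correcting a misprint in [1, Eq. (4)]. The beacon period is that of [1, Lemma 4], and $m=0$ is allowed, as in the formula for $P_L(r)$ in [1]. The assignment is left free in [1]. Our choice prevents an informed follower from disturbing a later message.

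### B. Analysis of DLC

**Theorem 1.** *Let $H=\max\{H_{\eta,c},1/\bar c\}$ and $C_0(\alpha)=150\alpha^2$. With probability at least $1-2\delta$, DLC ends in an $\epsilon$-optimal allocation and*
$$T(DLC)\le T_{RP}+2K-1+C_0(\alpha)F(H)+NB,\qquad C(DLC)\le NT_{RP}.$$
*If $\eta^2\le4\bar c$, then $H=H_{\eta,c}$. If $\epsilon\le\Delta$, then $H=H_{\epsilon,c}$. Thus (2) holds for every $\epsilon$, and (1) holds for every $\epsilon\le\Delta$.*

The theorem follows from three lemmas. The first two are proved in the appendix and the third in Section III-C.

**Lemma 1.** *With probability at least $1-\delta$, all players have settled on distinct reserved arms by round $T_{RP}-(3K-2)$.*

**Lemma 2.** *Suppose that the reserved arms are distinct. Then Player Indexing reveals them to every player, with $N(N-1)$ collisions. Adaptive Learning has no collisions. Communication delivers the assignment within $NB$ rounds, with at most $2(N-1)B$ collisions.*

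**Lemma 3.** *Given distinct reserved arms, with probability at least $1-\delta$ the Leader stops with an $\epsilon$-optimal set $J$ and $T_{AE}\le150\alpha^2F(H)$.*

*Proof of Theorem 1.* With probability at least $1-2\delta$, the conclusions of all three lemmas hold. Adding the phase lengths gives the time bound. Since $N\le K-1$ and $B\le K$,
$$C(DLC)\le N\big(T_{RP}-(3K-2)+(N-1)+2B\big)\le NT_{RP}.$$

For $a\in\{N,N+1\}$ we have $|\mu_a-c|=\Delta/2\le\bar c$, so the $\chi^2$ bound gives $d(\mu_a,c)\le2\bar c$. If $\eta^2\le4\bar c$, these two arms alone give $H_{\eta,c}\ge1/\bar c$. If $\epsilon\le\Delta$, then $\eta^2\le\Delta\le2\bar c$. In that case Pinsker's inequality also gives $d(\mu_a,c)\ge\Delta^2/2$ for all $a$, so $H=H_{\eta,c}=H_{\epsilon,c}$. □

### C. Analysis of the Learning Phase

We first find an arm to charge for each failed test.

**Lemma 4.** *Suppose that test $s$ fails and that $\mu_a\in I_a$ for all $a$. Then some $a\in\{u,l\}$ satisfies $c\in I_a$ and $n_a\eta^2/2\le\beta_s$.*

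*Proof.* Since $\hat\mu_u\le\hat\mu_l$ and $L_l<U_u$, the union $I_u\cup I_l$ is an interval. If it lay below $c$, then $l$ and the $K-N$ arms outside $J$ would all have means below $c$, which is one arm too many. Likewise it cannot lie above $c$. Hence it contains $c$. By the reflection $x\mapsto1-x$, which exchanges the roles of $u$ and $l$, we may assume that $c\in I_l$.

Put $r_a=\sqrt{\beta_s/(2n_a)}$. By Pinsker's inequality, $I_a\subseteq[\hat\mu_a-r_a,\hat\mu_a+r_a]$. The second requirement of the lemma reads $r_a\ge\eta/2$. If $r_l\ge\eta/2$, take $a=l$.

Otherwise, $\eta<U_u-L_l\le r_u+r_l$ gives $r_u>\eta/2>r_l$, so $n_u<n_l$. It remains to show that $c\in I_u$. If $c\ge\hat\mu_u$, this follows from $c\le L_l+2r_l<U_u$. If $c<\hat\mu_u\le\hat\mu_l$, it follows from $n_ud(\hat\mu_u,c)\le n_ld(\hat\mu_l,c)\le\beta_s$. □

Next we bound how long an interval can contain $c$. Draw the Leader's samples in advance, independently for the different arms. Let $\hat\mu_{a,n}$ be the average of the first $n$ samples of arm $a$, and define
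$$\rho_a=1+\log\max\left\{\frac{\mu_a}c,\frac{1-\mu_a}{1-c}\right\},\qquad W_a=\sup_{n\ge1}\frac{n\,[\,d(\mu_a,c)-2d(\hat\mu_{a,n},c)\,]_+}{4\rho_a}.$$
The variables $W_a$ are independent, and $\rho_a\ge1$.

**Lemma 5.** *For all $x\ge0$, $\Pr\{W_a>x\}\le e^{-x}$.*

*Proof.* Drop the index $a$. If $\mu\in\{0,1\}$, then $W=0$ almost surely. Otherwise put $\lambda=1/(2\rho)\le1/2$. We claim that
$$e^{-\lambda z}\le1-\tfrac\lambda2\,(z+1-e^{-z})\qquad\text{for }z\le\rho-1.\tag{3}$$
The right side minus the left side vanishes at $0$ and has derivative $\lambda[e^{-\lambda z}-\frac12(1+e^{-z})]$. For $z\le0$ this derivative is nonpositive, because $e^{-\lambda z}\le e^{-z/2}\le\frac12(1+e^{-z})$. For $0\le z\le\rho-1$ it is nonnegative, because
$$e^{-\lambda z}\ge1-\lambda z\ge\tfrac12\Big(1+\frac1{1+z}\Big)\ge\tfrac12(1+e^{-z}).$$
This proves (3).

Consider the affine function
$$Z(y)=y\log\frac\mu c+(1-y)\log\frac{1-\mu}{1-c}=d(y,c)-d(y,\mu).$$
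If $X$ is Bernoulli with mean $\mu$, then $Z(X)\le\rho-1$, $\mathbb EZ(X)=d(\mu,c)$ and $\mathbb Ee^{-Z(X)}=1$. So (3) gives
$$\mathbb Ee^{-\lambda Z(X)}\le1-\tfrac\lambda2d(\mu,c)\le e^{-\lambda d(\mu,c)/2}.$$
Since $e^{-\lambda Z(y)}$ is convex in $y$, the same bound holds for every $X\in[0,1]$ with mean $\mu$. Hence
$$M_n=\exp\big(\lambda n\,[\tfrac12d(\mu,c)-Z(\hat\mu_n)]\big),\qquad M_0=1,$$
is a supermartingale. As $Z(y)\le d(y,c)$, we have $e^W\le\sup_nM_n$, and Ville's inequality applies. □

*Proof of Lemma 3.* Write
$$D_a=\max\{d(\mu_a,c),\eta^2/2\},\qquad \Lambda=\log(k_1KH^\alpha/\delta).$$
Then $\sum_a1/D_a\le H$, $H\ge2$, $\Lambda\ge1+\log H$ and $F(H)=H\Lambda$.

*Step 1: Correctness.* Let $E$ be the event that $n\,d(\hat\mu_{a,n},\mu_a)\le\beta_{\lceil n/2\rceil}$ for all $a$ and $n$. We have $\log(k_1K/\delta)>3$ and $\sum_ss^{-\alpha}\le\frac\alpha{\alpha-1}\le k_1/e$. A union bound therefore gives
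$$\Pr(E^c)\le4K\sum_{s\ge1}e^{-\beta_s}\le\frac{4\delta}{3e}<\frac\delta2.$$
At test $s$ every $n_a$ is at most $s+1\le2s$. So on $E$ we have $\mu_a\in I_a$ at every test.

If the Leader stops on $E$, then $\mu_b-\mu_a\le U_u-L_l\le\epsilon/N$ for all $a\in J$ and $b\notin J$. At most $N$ exchanges turn $J$ into the best set, so $J$ is $\epsilon$-optimal.

*Step 2: Counting.* Suppose that $E$ holds and that tests $1,\dots,s$ all fail. Charge each test to the arm $a$ given by Lemma 4. By that lemma and the definition of $W_a$, the sample count of $a$ at that moment satisfies
$$n_aD_a\le2\beta_s+4\rho_aW_a.$$
A charged arm is played at once, so its charges occur at distinct positive values of $n_a$. Summing over the arms gives
$$s\le2H\beta_s+24H\sum_a\theta_aW_a,\qquad\text{where }\theta_a=\frac{\rho_a}{6HD_a}.\tag{4}$$

*Step 3: The random sum.* Write $\rho_a=1+\log(p/q)$, where $(p,q)$ is $(\mu_a,c)$ or $(1-\mu_a,1-c)$. Then $p\ge q\ge\bar c\ge1/H$, so $\rho_a\le1+\log H$. The inequality $y\log(y/z)\ge y-z$ gives
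$$d(\mu_a,c)\ge p\log(p/q)+q-p\ge p(\rho_a-2).$$
Thus $\rho_a\le2+HD_a\le3HD_a$. These two bounds on $\rho_a$ show that $\sum_a\theta_a\le(1+\log H)/6$ and $\theta_a\le1/2$. By independence and Lemma 5,
$$\mathbb E\exp\Big(\sum_a\theta_aW_a\Big)\le\prod_a\frac1{1-\theta_a}\le\exp\Big(2\sum_a\theta_a\Big)\le eH.$$
By Markov's inequality, $\sum_a\theta_aW_a\le\Lambda$ except with probability at most $eHe^{-\Lambda}\le\delta/2$.

*Step 4: Solving for $s$.* With probability at least $1-\delta$, both this bound and $E$ hold. Put $x=s/H$. Since $\beta_s\le2\Lambda+2\alpha\log x$ and $\log x\le\sqrt x$, inequality (4) gives
$$x\le28\Lambda+4\alpha\sqrt x\le28\Lambda+x/2+8\alpha^2.$$
Hence at most $72\alpha^2H\Lambda$ tests fail.

Finally, $d(\mu_a,c)\le\rho_a-1$ and $\eta\le1$ give $D_a\le\rho_a\le\Lambda$. So $K\le\Lambda\sum_a1/D_a\le H\Lambda$, and
$$T_{AE}\le K+2+144\alpha^2H\Lambda\le150\alpha^2H\Lambda.\qquad\square$$

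### D. KL Divergence vs Chernoff Information

Lemma 5 and Step 3 are needed only for the KL form. A bound of the type proved in [2] follows without them. Let
$$d^*(\mu,c)=\min_y\max\{d(y,\mu),d(y,c)\}$$
be the Chernoff information, and let $H^*$ be $H_{\eta,c}$ with $d^*$ in place of $d$. Arms $N$ and $N+1$ have $d^*\le d\le1$, so $H^*\ge2$.

On $E$, the interval of a charged arm contains both $\mu_a$ and $c$. Hence $n_ad^*(\mu_a,c)\le\beta_s$, an observation also used in [7]. The count in Step 2 becomes $s\le H^*\beta_s$. Solving as in Step 4 gives $T_{AE}\le K+150\alpha^2F(H^*)$ on $E$, for every $\epsilon$.

This alternative is useful when $\bar c$ is much smaller than $\eta^2$. It does not imply Theorem 1: as $c\to0$, $d(1/2,c)$ tends to infinity while $d^*(1/2,c)\le\log2$.

## IV. Necessity of the Corrections

The first two phases have fixed length. So, when the reserved arms are distinct, (1) implies
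$$T_{AE}\le C_0(\alpha)F(H_{\epsilon,c})+NB.\tag{5}$$
Fix $\alpha$, $k_1$ and any value of $C_0(\alpha)$, and let $\delta=1/4$. In Examples 1 and 2, for large $K$, inequality (5) fails whenever the reserved arms are distinct. Thus (1) holds with probability at most $1/4<1-2\delta$.

**Example 1 ($\epsilon/N$ cannot be replaced by $\epsilon$).** Let $N\ge4$, $K=N+1$ and $\epsilon=1$. Let the rewards be distinct constants in $[\frac12,\frac12+\frac1N]$. Both $H_{\epsilon,c}$ and $1/\bar c$ are at most $2K$, and the right side of (5) is $O(N\log N)$.

When the Leader stops, every $a\in J$ has $L_a\ge U_u-\frac1N\ge\frac12-\frac1N$. Hence $L_a\in[\frac14,\frac34]$ and $\mu_a-L_a\le2/N$. The $\chi^2$ bound gives
$$1\le\beta_s=n_ad(\mu_a,L_a)\le22n_a/N^2.$$
Summing over $J$ gives $T_{AE}\ge N^3/22$.

**Example 2 (the term $1/\bar c$ cannot be omitted).** Let $N=1$, $K\ge3$ and $\epsilon=\eta=1/2$. Let $\mu_1=1$ and $\mu_2=1-2e^{-K}$, with all other means at most $1/2$. Then $c=1-e^{-K}$, and $d(\mu_a,c)\ge K/2-\log2$ for $a\ge3$. So $H_{\epsilon,c}\le18$, and the right side of (5) is $O(\log K)$. However, $T_{AE}\ge K$.

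The constant is unspecified in [1, Thm. 1]. Lemma 3 of [1] requires $C_0\ge\alpha\log C_0+1+\alpha/e$, which $150\alpha^2$ satisfies. We have not optimized our constant, but this requirement alone is not sufficient.

**Example 3 (not every such constant works).** The pair $\alpha=1.1$, $C_0=2.4$ meets the requirement. Take $K=2$, $N=1$ and $\epsilon=0$. Let the arms be Bernoulli with means $\frac12\pm\gamma$ under $P$ and $\frac12\pm0.6\gamma$ under $Q$. Under $P$, $H=H_{0,1/2}\sim\gamma^{-2}$ as $\gamma\to0$.

Put $\ell=\log(1/\delta)$ and $n=\lceil1.3H\ell\rceil$. Let $P_n,Q_n$ be the laws of the first $n$ samples of both arms. As $\delta\to0$, the strong law shows that
$$\frac1\ell\max_{a,\,m\le n}m\,d(\hat\mu_{a,m},\tfrac12)\qquad\text{and}\qquad\frac1\ell\log\frac{dQ_n}{dP_n}$$
converge $Q$-almost surely. As $\gamma\to0$, their limits tend to $0.936$ and $0.832$.

Fix a small $\gamma$. For small $\delta$, the two quantities are below $1$ and $0.9$, respectively, on an event of $Q$-probability at least $1/2$. This event has $P$-probability at least $\delta^{0.9}/2>2\delta$. On it, $\frac12$ is interior to both intervals through the first $n$ samples. Thus $T_{AE}\ge2.6H\ell$, whereas the right side of (5) is $2.4H\ell+O(1)$.

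## V. Conclusion

The sample complexity of DLC follows from a union bound, a comparison of two intervals and one supermartingale per arm. The argument gives the published KL bound for $\epsilon\le\Delta$, a corrected bound for all $\epsilon$, and a smaller collision bound. The published time bound does not extend to all $\epsilon$ without correction. We have not considered the variant DLC-Ix of [1].

## VI. Appendix

*Proof of Lemma 1:* A player settles only on an arm that nobody else is playing, so settled players hold distinct arms. Whatever the others do, some arm is free. An unsettled player therefore settles in each round with conditional probability at least $1/K$.

Put $\ell=\log(K/\delta)>1$. The probability that some player is unsettled after $\lceil K\ell\rceil$ rounds is at most $Ne^{-\ell}\le\delta$. Since $-\log(1-\frac1{4K})\le\frac1{4K-1}$,
$$T_{RP}-\lceil K\ell\rceil\ge(3K-1)\ell-1\ge3K-2.\qquad\blacksquare$$

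*Proof of Lemma 2:* In Player Indexing, name each player by her reserved arm. Two resting players never meet. Neither do two hopping players, since $t-i\ne t-j$. Player $i$ hops onto arm $j$ exactly when $j>i$ and $t=i+j$, and then player $j$ is resting because $t<2j$. So player $i$ collides precisely in the rounds $i+j$, where $j$ ranges over the other players. She thereby learns all reserved arms, and the total count is $N(N-1)$.

In Adaptive Learning, the Leader knows the beacon schedule. Any two consecutive rounds contain at most one beacon, since $B\ge2$. She can therefore play any two distinct arms in an order that avoids it. The initial sweep is also done in pairs. If $K$ is odd, she starts with a single play in round $1$, which has no beacon.

In Communication there is nothing to send if $N=1$. Otherwise the next beacon comes within $B$ rounds. It starts $N-1$ consecutive blocks of $B$ rounds, one for each follower, so the phase ends within $NB$ rounds. By the choice of assignment, informed followers occupy distinct arms, and none of them occupies another player's reserved arm. Thus the only collisions are the Leader's signals, every message is read correctly, and each block contributes at most $2B$ collisions. ■
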